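\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Two-Thirds Law for the Communication--Rate Tradeoff in Deterministic Event-triggered Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered optimization methods aim to keep the convergence rate of periodic methods while broadcasting less. We determine how far deterministic methods can achieve this in the worst case. Consider $n\ge8$ agents on a synchronous single-hop network. Each holds a convex $L$-smooth loss and a convex $M$-Lipschitz term with a proximal oracle, and a minimizer lies within distance $R$ of the origin. Suppose that a fraction $p$ of the $nT$ broadcasting opportunities in $T$ rounds may be used, where $pT$ exceeds a constant multiple of $\ln^2(2/p)$. Then the minimax error in high dimension is, up to universal constants,
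\[
\frac{MR}{\Lambda}+\frac{LR^2}{\Lambda^2},\qquad \Lambda=T\min\{p^{2/3},\,p\sqrt n\}.
\]
Deterministic time-triggered schedules are limited to $\Lambda=pT$. Thus no deterministic trigger retains the worst-case $O(1/T)$ rate as $p\to0$, yet the best trigger is polynomially better than every deterministic schedule. For smooth strongly convex problems with a sufficiently large condition number $\kappa$, the optimal exponent of linear convergence is of order $\Lambda/\sqrt\kappa$. The lower bounds hold on every graph and allow arbitrary messages and triggering rules. The upper bounds come from a new method whose trigger tests the linearization error of the last broadcast. Its number of broadcasts is bounded explicitly in terms of the threshold.
\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, event-triggered broadcasting, communication complexity, lower bounds.
\end{IEEEkeywords}

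\section{Introduction}

In decentralized optimization, a group of agents minimizes the average of private objectives by exchanging messages. This consumes two resources: time, counted in rounds of a common clock, and transmissions. When transmissions are free, the optimal number of rounds is well understood \cite{arjevani,scaman17,scaman18,lanlee}.

Event-triggered methods try to save transmissions without spending more time. An agent broadcasts only when a local test shows that its last message has become inaccurate. This idea has been combined with the alternating direction method of multipliers (ADMM) \cite{coca,cola,er}, with gradient descent \cite{lag,threepc}, and with stochastic gossip \cite{zhai}. Liu, Li and Shi \cite{source} combined it with the linearized augmented Lagrangian method (LALM). They proved an $O(1/T)$ rate for composite convex problems under summable thresholds, and a linear rate for smooth strongly convex problems under geometric thresholds. In this literature, savings are mostly observed in experiments or proved under additional structure, such as unequal smoothness constants \cite{lag}. The conclusion of \cite{source} asks for a better communication--rate tradeoff and for a communication complexity bound in terms of the threshold.

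A second line of work counts oracle calls in finite-sum problems. Woodworth and Srebro \cite{ws} showed that deterministic algorithms need order $nMR/\varepsilon$ proximal calls to minimize an average of $n$ Lipschitz functions. With randomization, order $\sqrt nMR/\varepsilon$ calls suffice for small $\varepsilon$. Their deterministic bound does not limit the broadcasts of an event-triggered method, because an agent may query its own function in every round and remain silent. Round lower bounds, in turn, do not register how many agents speak. \emph{This leaves two questions. 1) Can a deterministic trigger keep the rate of full communication while using a vanishing fraction of the broadcasts? 2) If it cannot, what is the best rate at a given fraction, and is it better than that of a fixed schedule?}

We answer both for high-dimensional problems on single-hop networks. Let $p$ be the fraction of broadcasting opportunities that may be used.

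1) Whatever its triggers and messages, a deterministic protocol gains no more from $T$ rounds, in the worst case, than from $O(p^{2/3}T)$ rounds of full communication. The answer to the first question is therefore negative.

2) A new event-triggered method attains this limit up to a universal constant when $p\ge n^{-3/2}$ and $pT$ exceeds a constant multiple of $\ln^2(2/p)$. Under the latter condition, the bounds also match for smaller $p$. A deterministic schedule gains only $O(pT)$ such rounds.

3) The same law governs linear convergence for smooth strongly convex problems whose condition number is sufficiently large.

To our knowledge, neither the lower bound nor a deterministic method attaining it was known.

Throughout, $\nm\cdot$ is the Euclidean norm, $(a)_+=\max\{a,0\}$, and $\prox_{\lambda g}(x)=\arg\min_y\{g(y)+\nm{y-x}^2/(2\lambda)\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We do not optimize numerical constants.

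\section{Problem Statement and Preliminaries}

\subsection{Problem statement}
The agents $i=1,\dots,n$ are the nodes of a graph $\mathcal G$ and solve
\begin{equation}\label{problem}
\min_{x\in\R^m}F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i=f_i+g_i .
\end{equation}

\begin{assumption}\label{a:graph}
$\mathcal G$ is complete, so every broadcast is heard by all agents.
\end{assumption}

\begin{assumption}\label{a:fun}
Each $f_i:\R^m\to\R$ is convex and $L$-smooth, each $g_i:\R^m\to\R$ is convex and $M$-Lipschitz, and $F$ has a minimizer $x^*$.
\end{assumption}

Write $\Delta(x)=F(x)-F(x^*)$. The complete graph can simulate any other graph, so our lower bounds hold on all graphs. Remark~\ref{r:multi} extends the upper bounds to some multi-hop graphs. Unlike \cite{source}, we do not allow $g_i$ to take the value $+\infty$.

\subsection{Deterministic event-triggered protocols}
An oracle call of agent $i$ at $(x,\lambda)$ returns $f_i(x)$, $\nabla f_i(x)$, $g_i(x)$ and $\prox_{\lambda g_i}(x)$.

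\begin{definition}
A \emph{$(T,B)$-protocol} for a class of problems runs for $T$ synchronous rounds. In each round, every agent makes at most $Q$ adaptive oracle calls and then either broadcasts or remains silent. After round $T$, agent $i$ outputs a point $\hat x_i$. All choices of an agent are deterministic functions of its index, its oracle answers, and the broadcasts and silences of earlier rounds. On every problem in the class, the total number of broadcasts is at most $B$.
\end{definition}

The integer $Q\ge2$ is arbitrary, and the parameters of the class are known to the agents. Messages may have any size, and there is no linear-span restriction. Rounds in which nobody speaks count toward $T$, as they do in the rates of \cite{source}.

We assume $n\ge8$ and $n\le B\le nT$, and define
\begin{equation}\label{Lambda}
p=\frac{B}{nT},\qquad \rho=\min\{p^{-1/3},\sqrt n\},\qquad
\Lambda=\frac{\rho B}{n}=T\min\{p^{2/3},p\sqrt n\}.
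\end{equation}
We call $p$ the duty cycle. With $B$ broadcasts, a periodic method performs $B/n$ full rounds. The factor $\rho$ will turn out to be the gain from event triggering.

\section{Algorithm Development}

\subsection{Development of a staggered event-triggered algorithm}
Let $L>0$. The parameters are an integer $q$ with $2\le q\le\sqrt n$, a number of sweeps $S\ge1$, a stepsize $\eta>0$, a threshold $E>0$, an anchor $x_a$, and an initial estimate $x_0$. Put
\[
q_t=\min\{t,q\},\qquad A_t=4\eta L+t,\qquad \lambda_t=4\eta/A_t .
\]

Split the agents into $q^2$ nonempty classes $\mathcal V_c$ with weights $\pi_c=|\mathcal V_c|/n\le2/q^2$. A sweep consists of $q^2$ rounds, one for each class. In sweep $t$, class $c$ is assigned a public point $x_{c,t}$ and forms the average
\[
\bar x_{c,t}=\frac1{A_t}\Big(A_0x_0+\sum_{k=1}^tx_{c,k}\Big),\qquad t\ge0 .
\]
Agent $i\in\mathcal V_c$ computes $\check x_{i,t}=\prox_{\lambda_tg_i}(\bar x_{c,t})$ and $d_{i,t}=(\bar x_{c,t}-\check x_{i,t})/\lambda_t\in\partial g_i(\check x_{i,t})$. These give the affine minorant, or cut,
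\[
\ell_{i,t}(x)=f_i(\bar x_{c,t})+\ip{\nabla f_i(\bar x_{c,t})}{x-\bar x_{c,t}}+g_i(\check x_{i,t})+\ip{d_{i,t}}{x-\check x_{i,t}}\le F_i(x),
\]
with slope $y_{i,t}=\nabla f_i(\bar x_{c,t})+d_{i,t}$. The value at sweep $t$ of the cut from sweep $r$ is
\[
G_{i,t}(r)=A_t\ell_{i,r}(\bar x_{c,t})-2\eta\nm{d_{i,r}}^2 .
\]

Let $r_i(t)\le t$ be the last sweep in which agent $i$ broadcast, with $r_i(0)=0$. In sweep $t\ge1$, with $r=r_i(t-1)$, the agent broadcasts if and only if
\begin{equation}\label{trigger}
D_{i,t}:=G_{i,t}(t)-G_{i,t}(r)\;>\;E_{i,t}:=E\min\Big\{1,\sum_{k=r+1}^{t}\frac3{q_k}\Big\}.
\end{equation}
The left side is a smoothed linearization error of the last broadcast cut. The threshold restarts after each broadcast and grows until it reaches $E$.

Let $\tilde y_{i,t}=y_{i,r_i(t)}$, and let $h_{c,t}$ be the mean of $\tilde y_{i,t}$ over $\mathcal V_c$. Algorithm~\ref{alg} gives the complete method.

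\begin{algorithm}
\caption{Staggered event-triggered optimization}\label{alg}
\begin{algorithmic}[1]
\STATE In the first round, every agent broadcasts $y_{i,0}$. Set $w=\theta_0=x_a$ and $z_{c,0}=\sum_{c'}\pi_{c'}h_{c',0}-h_{c,0}$.
\FOR{$t=1,\dots,S$}
\FOR{$c=1,\dots,q^2$ (one round each)}
\STATE All agents compute $x_{c,t}=\big[w+\pi_c\big(\theta_{t-1}-\eta h_{c,t-1}-\eta z_{c,t-1}\big)\big]/(1+\pi_c)$.
\STATE Each $i\in\mathcal V_c$ for which \eqref{trigger} holds broadcasts $y_{i,t}-\tilde y_{i,t-1}$.
\STATE All agents form $h_{c,t}$ and set $w\leftarrow x_{c,t}-\eta\pi_cq_t(h_{c,t}-h_{c,t-1})$.
\ENDFOR
\STATE Set $\theta_t=\sum_c\pi_cx_{c,t}$ and $z_{c,t}=z_{c,t-1}+(x_{c,t}-\theta_t)/\eta$ for all $c$.
\ENDFOR
\STATE Every agent outputs $\hat x=\sum_c\pi_c\bar x_{c,S}$.
\end{algorithmic}
\end{algorithm}

Each message is one vector. An agent evaluates one gradient and one proximal map per sweep and stores $O(q^2)$ vectors.

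\subsection{Connection with existing methods}
Like the event-triggered LALM \cite{source}, Algorithm~\ref{alg} linearizes $f_i$, uses a constant stepsize, and returns an ergodic average. Holding old gradients is the idea of \cite{lag}. The cuts come from Moreau smoothing, used similarly in \cite{ws}. The multipliers $z_c$ follow consensus ADMM \cite{boyd}; here they reconcile the different points seen by different classes. Amplifying a gradient change by $q_t$ resembles random gradient extrapolation \cite{rgem}, and thresholds with an internal state appear in dynamic triggering \cite{girard}.

The new element is how the amplification and the trigger work together. A broadcast made before the threshold has reached $E$ contributes a surplus of at least $E$ to a primal-dual inequality. The total surplus is bounded, and this bounds the number of broadcasts. Letting only one class speak per round keeps the amplification stable.

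\section{Main Results}

\subsection{Communication complexity in terms of the threshold}

\begin{theorem}\label{t:alg}
Let Assumptions \ref{a:graph} and \ref{a:fun} hold with $L>0$. Let $W>0$ satisfy
\[
W\ge\frac{\nm{x_a-x^*}^2}{\eta}+8\eta M^2+7\eta L\,\Delta(x_0),
\]
and let $H=\sum_{t=1}^S1/q_t\le S/q+\ln q$. Algorithm~\ref{alg} takes $1+q^2S$ rounds, and the number $N$ of broadcasts after the first round satisfies
\begin{equation}\label{main}
S\,\Delta(\hat x)+\frac{EN}{n}\le W+10HE .
\end{equation}
In particular, the choice $E=W/(10H)$ gives $\Delta(\hat x)\le2W/S$ with at most $n(1+20\ln q+20S/q)$ broadcasts in total.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Inequality \eqref{main} bounds the error and the traffic for every threshold. With the stated choice of $E$ and $S\ge q\ln q$, the average agent speaks $O(S/q)$ times, while the error bound does not depend on $q$.

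\subsection{Optimal rate for composite objective functions}
Let $\mathcal F(L,M,R)$ be the class of problems that satisfy Assumption~\ref{a:fun} with $\nm{x^*}\le R$.

\begin{theorem}\label{t:comp}
There are universal constants $c_0,C_0>0$ such that, under Assumption~\ref{a:graph}, the following statements hold.
\begin{enumerate}
\item[(i)] If $m\ge n^2QT$, then for every $(T,B)$-protocol for $\mathcal F(L,M,R)$ there is a problem in this class on which
\[
\min_i\Delta(\hat x_i)\ge c_0\Big(\frac{MR}{\Lambda}+\frac{LR^2}{\Lambda^2}\Big).
\]
\item[(ii)] If $B\ge C_0n(1+\ln\rho)^2$, then in every dimension a sequence of runs of Algorithm~\ref{alg} is a $(T,B)$-protocol for $\mathcal F(L,M,R)$ with
\[
\Delta(\hat x)\le C_0\Big(\frac{MR}{\Lambda}+\frac{LR^2}{\Lambda^2}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) is proved in Appendix A and part (i) in Appendix B.
\end{proof}

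\begin{corollary}\label{c:poll}
Theorem~\ref{t:comp}(i) holds with $pT$ in place of $\Lambda$ in each of the following cases:
\begin{enumerate}
\item[(a)] the set of speakers in each round is determined by the earlier broadcasts and silences;
\item[(b)] $8$ divides $n$, and agents with identical objectives always act identically.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix B.
\end{proof}

We draw three consequences.

\emph{1) The price of saving broadcasts:} Let $L=0$. In high dimension, a worst-case error $O(MR/T)$ forces $p$ to be bounded away from zero. For $p\ge n^{-3/2}$, and under the conditions of Theorem~\ref{t:comp}, the budgets needed for accuracy $\varepsilon$ satisfy
\[
TB^2=\Theta\big(n^2(MR/\varepsilon)^3\big).
\]
In this range, running $\sigma\le n$ times longer than full communication divides the number of broadcasts by order $\sqrt\sigma$. Running longer still brings no further saving.

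\emph{2) Comparison with time triggering:} Case (a) covers periodic and round-robin schedules, as well as adaptive polling. It is essentially the deterministic bound of \cite{ws}. Event triggering improves the nonsmooth error term by the factor $\rho$, which can be as large as $\sqrt n$.

\emph{3) Comparison with \cite{source}:} Case (b) covers the event-triggered LALM on a complete graph with common initial points, stepsizes and thresholds. In the worst case, such a scheme gains at most a constant over a periodic method with the same duty cycle. The agents must be treated asymmetrically, as they are by the classes of Algorithm~\ref{alg}. This is consistent with \cite{source}, whose theorems do not bound the number of broadcasts and whose experiments concern particular instances.

\subsection{Optimal linear rate for strongly convex and smooth objective functions}
Let $\mathcal F_{\rm sc}(L,\mu,\varepsilon_0)$ be the class in which $g_i=0$, each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\Delta(0)\le\varepsilon_0$. Put $\kappa=L/\mu$.

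\begin{theorem}\label{t:sc}
There are universal constants $c_0,C_0>0$ such that the following statements hold under Assumption~\ref{a:graph} whenever $\sqrt\kappa\ge C_0\rho(1+\ln\rho)$.
\begin{enumerate}
\item[(i)] If $m\ge n^2QT$, then for every $(T,B)$-protocol for $\mathcal F_{\rm sc}$ there is a problem in this class on which
\[
\min_i\Delta(\hat x_i)\ge\frac{\varepsilon_0}{2\kappa}\exp(-C_0\Lambda/\sqrt\kappa).
\]
\item[(ii)] In every dimension, a sequence of runs of Algorithm~\ref{alg} is a $(T,B)$-protocol for $\mathcal F_{\rm sc}$ with
\[
\Delta(\hat x)\le2\varepsilon_0\exp(-c_0\Lambda/\sqrt\kappa).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) is proved in Appendix A and part (i) in Appendix B.
\end{proof}

\emph{1) Linear convergence:} For fixed $p\ge n^{-3/2}$, $\kappa$ as above, and large $T$, the best dimension-free decay exponent per round is of order $p^{2/3}/\sqrt\kappa$.

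\emph{2) The role of determinism:} For $\kappa\ge n$, the randomized method Katyusha with minibatches of size $\sqrt n$ takes $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations and $O(\sqrt{n\kappa}\ln(1/\varepsilon))$ component gradients \cite{katyusha}. It keeps the full rate, in expectation, at a duty cycle of order $n^{-1/2}$. Theorem~\ref{t:sc}(i) shows that no deterministic trigger can match it.

\begin{remark}\label{r:multi}
Suppose that $\mathcal G$ has radius $d$ and a dominating set of $\gamma$ hubs. Assign each agent to itself or to a neighboring hub, list the agents hub by hub, and cut the list into classes. At most $\gamma+q^2$ class--hub pairs then occur.

Let a center of $\mathcal G$ store the public variables. It sends $x_{c,t}$ along shortest paths to the hubs of class $c$. These announce the point and return the sum of the replies. One round is thus simulated in $2d+2$ rounds, with at most $(2d+1)(\gamma+q^2)$ relay broadcasts per sweep. Initialization costs one more sweep, and distributing the final output costs $d$ rounds and at most $n$ broadcasts.

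For $d=O(1)$, $p\ge\max\{1/n,(\gamma/n)^3\}$ and $q=\Theta(\rho)$, the relay cost is $O(n/q)$ per sweep. Theorems \ref{t:comp} and \ref{t:sc} then hold on $\mathcal G$ with constants depending on $d$.
\end{remark}

\section{Conclusion}
For deterministic methods on single-hop networks and high-dimensional convex problems, $T$ rounds at duty cycle $p$ are worth $\Theta(T\min\{p^{2/3},p\sqrt n\})$ rounds of full communication, under the conditions of Theorems \ref{t:comp} and \ref{t:sc}. A staggered threshold rule attains this limit. We have not determined the tradeoff for graphs of large radius, for low dimensions, for private hard constraints, or for budgets below order $(1+\ln\rho)^2$ broadcasts per agent.

\appendices

\section{Upper Bounds}
In the first two lemmas, fix an agent $i\in\mathcal V_c$ and omit the subscripts $i$ and $c$ from its iterates.

\begin{lemma}\label{l:cut}
For $0\le r,t\le S$,
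\begin{align}
G_t(t)-G_t(r)&\ge\eta\nm{y_t-y_r}^2,\label{gap}\\
G_t(r)-G_{t-1}(r)&=\ell_r(x_t)\qquad(t\ge1),\label{incr}\\
A_tF_i(\bar x_t)-2\eta M^2&\le G_t(t)\le A_tF_i(\bar x_t).\label{sandwich}
\end{align}
\end{lemma}
\begin{proof}
By convexity and smoothness, the $f_i$-part of $G_t(t)-G_t(r)$ is at least
\[
\frac{A_t}{2L}\nm{\nabla f_i(\bar x_t)-\nabla f_i(\bar x_r)}^2\ge2\eta\nm{\nabla f_i(\bar x_t)-\nabla f_i(\bar x_r)}^2 .
\]
For the $g_i$-part, use $g_i(\check x_t)\ge g_i(\check x_r)+\ip{d_r}{\check x_t-\check x_r}$ and $A_t(\bar x_t-\check x_t)=4\eta d_t$. This part is at least
\[
4\eta\ip{d_t-d_r}{d_t}-2\eta\nm{d_t}^2+2\eta\nm{d_r}^2=2\eta\nm{d_t-d_r}^2 .
\]
Adding the two bounds gives \eqref{gap}.

Identity \eqref{incr} holds because $\ell_r$ is affine and $A_t\bar x_t=A_{t-1}\bar x_{t-1}+x_t$. The upper bound in \eqref{sandwich} follows from $\ell_t\le F_i$. For the lower bound,
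\[
G_t(t)=A_t\big(f_i(\bar x_t)+g_i(\check x_t)\big)+2\eta\nm{d_t}^2\ge A_tF_i(\bar x_t)-4\eta M\nm{d_t}+2\eta\nm{d_t}^2,
\]
and we minimize over $\nm{d_t}$.
\end{proof}

Define the affine functions $\delta_t=\ell_{r(t-1)}+q_t(\ell_{r(t)}-\ell_{r(t-1)})$ and the number
\[
\Psi_i=\sum_{t=1}^S\Big(\delta_t(x_t)-\delta_t(x^*)-\eta\nm{\tilde y_t-\tilde y_{t-1}}^2\Big).
\]

\begin{lemma}\label{l:local}
If agent $i$ broadcasts $N_i$ times after the first round, then
\[
\Psi_i\ge A_SF_i(\bar x_S)-A_0F_i(x_0)-SF_i(x^*)-2\eta M^2+E(N_i-10H).
\]
\end{lemma}
\begin{proof}
Define the surplus $\varsigma_t$ to be $0$ if the agent is silent in sweep $t$. If it broadcasts, put $r=r(t-1)$ and
\[
\Gamma_t=(\ell_t-\ell_r)(x_t),\qquad \varsigma_t=q_t\Gamma_t-D_t-\eta\nm{y_t-y_r}^2 .
\]
In both cases, \eqref{incr} gives
\begin{equation}\label{tele}
\delta_t(x_t)-\eta\nm{\tilde y_t-\tilde y_{t-1}}^2=G_t(r(t))-G_{t-1}(r(t-1))+\varsigma_t .
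\end{equation}

Consider a broadcast in sweep $t$. Put $E^-=E_{t-1}$ if $r<t-1$, and $E^-=0$ if $r=t-1$. Then $E_t=\min\{E,E^-+3E/q_t\}$. By \eqref{incr}, \eqref{gap} and the triggering rule in sweep $t-1$,
\[
\Gamma_t=D_t-\big(G_{t-1}(t)-G_{t-1}(r)\big)\ge D_t-\big(G_{t-1}(t-1)-G_{t-1}(r)\big)\ge D_t-E^- .
\]
For $t\ge2$ we have $q_t\ge2$. Using \eqref{gap} and $D_t>E_t$, we obtain
\[
\varsigma_t\ge(q_t-2)D_t-q_tE^-\ge q_t(E_t-E^-)-2E_t .
\]
Hence $\varsigma_t\ge E$ if $E_t<E$, and $\varsigma_t\ge-2E$ if $E_t=E$. For $t=1$ we have $E_1=E$ and
\[
\Gamma_1=D_1+G_0(0)-G_0(1)\ge D_1+\eta\nm{y_1-y_0}^2,
\]
so $\varsigma_1\ge0$.

A broadcast with $E_t=E$ has $\sum_{k=r+1}^t1/q_k\ge1/3$. The intervals $(r,t]$ of different broadcasts are disjoint, so at most $3H$ broadcasts are of this kind. Consequently,
\[
\sum_t\varsigma_t\ge E(N_i-9H).
\]

The triggering rule also gives $G_S(r(S))\ge G_S(S)-E$. Finally,
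\[
\sum_{t=1}^S\delta_t=q_S\ell_{r(S)}+\sum_{t=1}^S(1+q_{t-1}-q_t)\ell_{r(t-1)}
\]
is a nonnegative combination of cuts with total weight $S$. Thus $\sum_t\delta_t(x^*)\le SF_i(x^*)$. Summing \eqref{tele} and using \eqref{sandwich} and $H\ge1$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:global}
The iterates of Algorithm~\ref{alg} satisfy
\[
\frac1n\sum_i\Psi_i\le\frac{\nm{x_a-x^*}^2}{\eta}-\frac\eta2\sum_c\pi_c\big(\nm{z_{c,S}}^2-\nm{z_{c,0}}^2\big).
\]
\end{lemma}
\begin{proof}
In round $(t,c)$, write $x=x_{c,t}$ and $J=\pi_cq_t(h_{c,t}-h_{c,t-1})$. Let $w$ and $w^+=x-\eta J$ be the values of $w$ before and after the round. The function $\frac1n\sum_{i\in\mathcal V_c}\delta_{i,t}$ has slope $\pi_ch_{c,t-1}+J$. The updates of $x_{c,t}$ and $z_{c,t}$ give
\begin{equation}\label{slope}
\pi_ch_{c,t-1}+J=\frac{w-w^+}{\eta}-\pi_c\Big(z_{c,t}+\frac{\theta_t-\theta_{t-1}}{\eta}\Big).
\end{equation}
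We take the inner product with $x-x^*$. For the first term,
\[
2\ip{w-w^+}{x-x^*}=\nm{w-x^*}^2-\nm{w^+-x^*}^2+\eta^2\nm J^2-\nm{x-w}^2 .
\]
Moreover, Cauchy--Schwarz and $\pi_cq_t^2\le2$ imply
\[
\frac\eta2\nm J^2\le\frac\eta n\sum_{i\in\mathcal V_c}\nm{\tilde y_{i,t}-\tilde y_{i,t-1}}^2 .
\]
For the second term, $\sum_c\pi_cz_{c,t}=0$ by induction. Therefore
\begin{align*}
\sum_c\pi_c\Big\langle z_{c,t}+\frac{\theta_t-\theta_{t-1}}\eta,\,x_{c,t}-x^*\Big\rangle
&=\eta\sum_c\pi_c\ip{z_{c,t}}{z_{c,t}-z_{c,t-1}}+\frac1\eta\ip{\theta_t-\theta_{t-1}}{\theta_t-x^*}\\
&\ge\frac\eta2\sum_c\pi_c\big(\nm{z_{c,t}}^2-\nm{z_{c,t-1}}^2\big)+\frac{\nm{\theta_t-x^*}^2-\nm{\theta_{t-1}-x^*}^2}{2\eta}.
\end{align*}
Sum over all rounds. The distances telescope, and both $w$ and $\theta$ start at $x_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
Put $\omega_c=\eta(z_{c,S}-z_{c,0})=A_S(\bar x_{c,S}-\hat x)$. Since $\sum_c\pi_c\omega_c=0$, the choice of $z_{c,0}$ gives
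\[
\frac\eta2\sum_c\pi_c\big(\nm{z_{c,S}}^2-\nm{z_{c,0}}^2\big)=\frac1n\sum_c\sum_{i\in\mathcal V_c}\Big(\frac{\nm{\omega_c}^2}{2\eta}-\ip{y_{i,0}}{\omega_c}\Big).
\]
Choose $\hat y_i\in\partial F_i(\hat x)$. Then $A_SF_i(\bar x_{c,S})\ge A_SF_i(\hat x)+\ip{\hat y_i}{\omega_c}$ for $i\in\mathcal V_c$. Combining Lemmas \ref{l:local} and \ref{l:global} and completing the square in $\omega_c$ yields
\begin{equation}\label{almost}
A_S\Delta(\hat x)+\frac{EN}n\le\frac{\nm{x_a-x^*}^2}\eta+A_0\Delta(x_0)+2\eta M^2+10HE+\frac\eta{2n}\sum_i\nm{\hat y_i-y_{i,0}}^2 .
\end{equation}
Let $f$ and $g$ be the averages of the $f_i$ and the $g_i$. Since $-\nabla f(x^*)\in\partial g(x^*)$, every $x$ satisfies
\[
\frac1n\sum_i\nm{\nabla f_i(x)-\nabla f_i(x^*)}^2\le2L\big(f(x)-f(x^*)-\ip{\nabla f(x^*)}{x-x^*}\big)\le2L\Delta(x).
\]
Subgradients of $g_i$ have norm at most $M$. Hence the last term of \eqref{almost} is at most $3\eta L(\Delta(\hat x)+\Delta(x_0))+6\eta M^2$. As $A_0=4\eta L$ and $A_S-3\eta L\ge S$, inequality \eqref{main} follows. The bound on $H$ follows from $H-S/q\le\sum_{t=1}^q(1/t-1/q)\le\ln q$.
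\end{proof}

\begin{proof}[Proof of Theorems \ref{t:comp}(ii) and \ref{t:sc}(ii)]
Take $q=\max\{2,\lfloor\rho\rfloor\}$, so that $\rho/2\le q\le2\rho$ and $q^2\le n$. Each run starts with $x_0$ equal to the previous output, or $0$ for the first run, and uses $E=W/(10H)$. If no run is made, the output is $0$.

Consider $K$ runs with at most $\Lambda/80$ sweeps in total. Since $\rho^2\Lambda\le T$, they take at most $2q^2\Lambda/80\le T$ rounds. By Theorem~\ref{t:alg}, they make at most $B/2+20Kn(1+\ln\rho)$ broadcasts. They therefore form a $(T,B)$-protocol if
\begin{equation}\label{budget}
40K(1+\ln\rho)\le B/n .
\end{equation}

\emph{Composite case.} If $L=0$, replace it by $M/R$; this changes the claimed bound by at most a factor of two. The cases $L=M=0$ and $R=0$ are trivial. Let
\[
\varepsilon_k=2^{1-k}(MR+LR^2),\qquad \psi_k=MR/\varepsilon_k+R\sqrt{L/\varepsilon_k}.
\]
Then $\psi_0\ge1/2$ and $\psi_{k+1}\ge\sqrt2\psi_k$. Also $\Delta(0)\le2MR+LR^2/2\le\varepsilon_0$, because $\nm{\nabla f(x^*)}\le M$.

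Run $k=0,1,\dots$ uses
\[
x_a=0,\qquad \eta=R/\sqrt{8M^2+7L\varepsilon_k},\qquad W=6\varepsilon_k\psi_k,\qquad S=\lceil24\psi_k\rceil\le26\psi_k .
\]
By Theorem~\ref{t:alg}, it improves the error bound from $\varepsilon_k$ to $\varepsilon_{k+1}$.

Let $K$ be the first index with $\psi_K>\Lambda/8000$, and make the runs $0,\dots,K-1$. Geometric growth of $\psi_k$ shows that they contain at most $89\Lambda/8000\le\Lambda/80$ sweeps and that
\[
K\le3\ln\Lambda\le3\ln\rho+3\sqrt{B/n}.
\]
Thus \eqref{budget} holds when $\sqrt{B/n}\ge121(1+\ln\rho)$. Finally, $\psi_K>\Lambda/8000$ implies
\[
\varepsilon_K\le\max\{16000\,MR/\Lambda,\ 16000^2LR^2/\Lambda^2\}.
\]

\emph{Strongly convex case.} Let $\varepsilon_k=2^{-k}\varepsilon_0$. Run $k$ uses $x_a=x_0$, $\eta=1/\sqrt{L\mu}$, $W=9\sqrt\kappa\,\varepsilon_k$ and $S=\lceil36\sqrt\kappa\rceil$. This $W$ is admissible because $\nm{x_0-x^*}^2\le2\Delta(x_0)/\mu$. Each run therefore halves the error bound.

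Take $K=\lfloor\Lambda/(80S)\rfloor$. Condition \eqref{budget} follows from $\sqrt\kappa\ge\rho(1+\ln\rho)$, and the final error is at most $2^{-K}\varepsilon_0$.
\end{proof}

\section{Lower Bounds}
We use an adaptively built chain of hidden directions, following the resisting-oracle constructions of \cite{ny,arjevani,ws}. The additional difficulty is that an agent can inspect its own link before deciding whether to speak.

The adversary handles this in two ways. If few agents would reveal a link in some round, they are denied that link. If many would, they receive a decoy link, together with a shared slack direction that makes the decoy cheap to satisfy. The agents holding the true links also have a slack direction, but with opposite signs in two camps, so it cancels in their sum. Advancing through $q$ links then costs either order $n$ broadcasts or $q^3$ rounds.

For a convex function $\varphi\ge0$ with nonempty zero set $Z(\varphi)$, the \emph{extended oracle} at $(x,\lambda)$ returns $\varphi(x)$, $\prox_{\lambda\varphi}(x)$, and the projection of $x$ onto $Z(\varphi)$.

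\begin{lemma}\label{l:inv}
Let $\varphi'\ge\varphi\ge0$ be convex functions with nonempty zero sets, and let $\mathcal X\perp\mathcal Y$ be subspaces. Suppose that $\varphi$ depends only on the projection onto $\mathcal X$ and that $\varphi'=\varphi$ on $\mathcal Y^\perp$. Then their extended oracles agree at every $x\in\mathcal Y^\perp$.
\end{lemma}
\begin{proof}
The values at $x$ agree. Let $y$ be the proximal point or the projection computed for $\varphi$. Then $y-x\in\mathcal X$, so $y\in\mathcal Y^\perp$ and $\varphi'(y)=\varphi(y)$. Since $\varphi'\ge\varphi$, the point $y$ also solves the corresponding problem for $\varphi'$.
\end{proof}

\begin{lemma}\label{l:hard}
Let $m\ge n^2QT$ and $q=\lceil\rho\rceil$. Consider a deterministic $T$-round protocol with extended oracles that makes at most $2B$ broadcasts, whatever the oracle answers. There exist
\begin{itemize}
\item an integer $P\le35B/n$ and mutually orthogonal subspaces $\mathcal U_1,\dots,\mathcal U_P$, with projectors $\Pi_s$,
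\item functions $a_0\equiv1$ and $a_s=\ip{e_s}{\cdot}$, where $e_s\in\mathcal U_s$ is a unit vector,
\item local functions $\varphi_i=\sum_{s=1}^P\varphi_{i,s}$ with $\varphi_i(0)\le1$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item[(P1)] Each $\varphi_{i,s}$ is nonnegative, convex and $\sqrt{3q}$-Lipschitz. It depends only on $a_{s-1}(x)$ and $\Pi_sx$, and
\[
\dist(x,Z(\varphi_{i,s}))\le\varphi_{i,s}(x)/\sqrt q .
\]
For fixed $i$, the functions $\varphi_{i,s}$ depend on the projections of $x$ onto mutually orthogonal subspaces.
\item[(P2)] For all $s$ and $x$, \ $\frac1n\sum_i\varphi_{i,s}(x)\ge\frac1{16}\big(a_{s-1}(x)-a_s(x)\big)_+$.
\item[(P3)] For all $s$ and $a\ge a'\ge0$, there is $\zeta\in\mathcal U_s$ with $a_s(\zeta)=a'$ and $\nm\zeta^2\le2qa^2$ such that $\max_i\varphi_{i,s}(x)\le a-a'$ whenever $a_{s-1}(x)=a$ and $\Pi_sx=\zeta$.
\item[(P4)] On the input $(\varphi_i)$, every output satisfies $a_P(\hat x_i)=0$.
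\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Form of the functions.} Put $\nu=\lfloor n/8\rfloor\ge n/16$ and $b=\lceil\nu/q^2\rceil\le\nu$. Form two camps of $4\nu$ agents, with signs $\sigma_i=+1$ and $\sigma_i=-1$. The remaining agents hold the zero function.

The rounds will be divided into consecutive \emph{stages} $j=1,2,\dots$, and the stages into \emph{phases} $s=1,2,\dots$ of at most $q$ stages each. The camp with sign $(-1)^j$ is \emph{active} in stage $j$. That stage ends with the choice of a unit vector $u_j$. Write $\xi_0\equiv1$ and $\xi_j=\ip{u_j}{\cdot}$.

In phase $s$, camp agent $i$ receives one bracket
\begin{equation}\label{bracket}
\varphi_{i,s}(x)=\Big(\sum_{j\in\mathcal J_{i,s}}\big(\xi_{j-1}(x)-\ip{u_{i,j}}x\big)_+-\sigma_i\sqrt q\,\ip{v_{i,s}}x\Big)_+ .
\end{equation}
Here $\mathcal J_{i,s}$ is a set of stages of the phase in which $i$ is active. The summand with index $j$ is a \emph{true link} if $u_{i,j}=u_j$, and a \emph{decoy} otherwise. All directions introduced below will be orthonormal.

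\emph{Step 2: The adversary.} The adversary records a transcript round by round and keeps one or several \emph{candidate} functions for each agent. A candidate, together with the transcript before round $k$, determines the agent's queries and actions through round $k$.

The adversary also keeps a growing subspace $\mathcal K$. Each direction is added to $\mathcal K$ when it is introduced. Whenever a round begins or a candidate changes, the query points of all candidates through the current round are added as well. A unit vector is \emph{fresh} if it is orthogonal to $\mathcal K$.

Before the first round of a phase, choose a \emph{pool} of $\nu+1$ orthonormal fresh vectors and declare all camp agents \emph{free}. A free agent $i$ has one candidate $\varphi_i^v$ for each $v$ in the pool. Initially, this is the sum of its earlier brackets and a new bracket with $v_{i,s}=v$ and no links. An agent that is \emph{frozen} keeps a single candidate for the rest of the phase.

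In stage $j$, for a free active agent $i$ and a unit vector $u$, let $\varphi_i^{v,u}$ be $\varphi_i^v$ with the link $(\xi_{j-1}-\ip u\cdot)_+$ inserted in the current bracket. We say that $i$ \emph{fires for $(v,u)$ in round $k$} if, when run with $\varphi_i^{v,u}$, it makes its first broadcast of the stage in round $k$.

Round $k$ is processed as follows.
\begin{enumerate}
\item While fewer than $\nu$ agents are frozen and one of the following rules applies, apply it, giving priority to (a).
\begin{enumerate}
\item[(a)] If a free agent $i$ broadcasts in round $k$ under some candidate $\varphi_i^v$, freeze it with $\varphi_i^v$ and delete $v$ from the pool.
\item[(b)] If, for some $v$ in the pool and some fresh $u$, at least $b$ free active agents fire for $(v,u)$ in round $k$, freeze $b$ of them with $\varphi_i^{v,u}$ and delete $v$ from the pool. They form a \emph{decoy batch}.
\end{enumerate}
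Call the round \emph{full} if at least $\nu$ agents are now frozen.
\item End the stage if the round is full, if $k=T$, or if $q^2<n$ and the stage has lasted $q^2$ rounds. To end it, choose a fresh $u_j$. For every $v$ in the pool and every free active $i$, replace $\varphi_i^v$ by $\varphi_i^{v,u_j}$, unless $i$ fired for $(v,u_j)$ in a non-full round of this stage.
\item End the phase if the round is full, if $k=T$, or if $q$ of its stages have ended. To end it, choose one $v$ in the pool and keep only $\varphi_i^v$ for each free agent.
\item Record, for each agent, the round-$k$ action prescribed by its candidates.
\end{enumerate}

At most $\nu$ vectors are deleted in a phase, so the pool is never empty. Item 4 is unambiguous. After a full round, each agent has one candidate. In a non-full round, rule (a) no longer applies, and agents that receive a link in item 2 have not fired. Hence every free agent is silent under all its candidates.

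After round $T$, add the outputs to $\mathcal K$. Append a last phase, consisting of one stage $j$ and no rounds. In it, all camp agents receive a bracket with a common fresh $v$, and all active agents receive a true link with a fresh $u_j$.

\emph{Step 3: Consistency.} We show that every candidate reproduces all recorded actions of its agent. Opening a bracket changes no earlier oracle answer, by Lemma~\ref{l:inv} with $\mathcal Y=\operatorname{span}\{v\}$.

Now suppose that $\varphi_i^v$ is replaced by $\varphi_i^{v,u}$ in stage $j\ge2$. Agent $i$ was inactive in stage $j-1$, and $u_{j-1}$ was fresh when chosen in the last round of that stage. Since then, the agent's candidates have only been discarded or extended by an empty bracket. Thus $u_{j-1}$ is orthogonal to all directions in $\varphi_i^v$ and to all its queries before stage $j$. The same holds for the fresh vector $u$. Lemma~\ref{l:inv} with $\mathcal Y=\operatorname{span}\{u_{j-1},u\}$ shows that the run before stage $j$ is unchanged. For $j=1$, there are no such rounds.

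In the rounds of stage $j$ already recorded, the agent was free and therefore silent. It is also silent in these rounds under $\varphi_i^{v,u}$, because it had not fired. This proves the claim.

By induction on the rounds, the recorded transcript is the actual execution on the final functions. The appended phase changes no oracle answer, so it changes no output.

\emph{Step 4: Counting.} Every agent broadcasts in the round in which it is frozen. Hence at most $2B/\nu\le32B/n$ phases end with a full round. Any other phase that ends before round $T$ lasts $q^3$ rounds. Such phases occur only if $q^2<n$, in which case $\rho=p^{-1/3}$, so there are at most $T/q^3\le B/n$ of them. Adding the phase that ends at $T$ and the appended phase gives $P\le35B/n$.

We also need fresh vectors to exist. An agent has at most $\nu+1\le n/4$ candidates. Each changes at most once in a stage, and later stages do not alter its earlier queries. The queries therefore add at most $n^2QT/2$ dimensions to $\mathcal K$. The directions and outputs add at most $(T+1)(2\nu+2)+n\le2nT$. The total is less than $n^2QT$.

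\emph{Step 5: The four properties.} Let $\mathcal U_s$ be the span of the directions introduced in phase $s$, and let $e_s$ be its last vector $u_j$. Property (P4) holds because $e_P$ was chosen orthogonal to the outputs. At $x=0$, only a link with $j=1$ can be nonzero, so $\varphi_i(0)\le1$.

The links of one agent have indices of the same parity, so they involve disjoint sets of directions. A subgradient of \eqref{bracket} therefore has squared norm at most $2q+q$. Moving $x$ a distance $\varphi_{i,s}(x)/\sqrt q$ along $\sigma_iv_{i,s}$ makes the bracket zero. This proves (P1).

For (P2), let $v$ be the vector chosen at the end of phase $s$, and let $j$ be a stage of that phase. In every non-full round of the stage, $v$ was in the pool and $u_j$ was fresh when item 1 finished. So at most $b-1$ of the agents still free fired for $(v,u_j)$ in that round. The number of free active agents denied link $j$ is thus at most $(b-1)q^2<\nu$. This includes the case $q^2\ge n$, where $b=1$ and nobody is denied the link.

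At most $\nu-1+b<2\nu$ agents are frozen in the phase. We can therefore select $2\nu$ free agents from each camp. Each true link of the phase is held by at least $\nu$ of them. Bound each selected bracket from below by its argument and add. The terms in $v$ cancel between the camps, which leaves
\[
\sum_i\varphi_{i,s}(x)\ge\nu\sum_{j\text{ in phase }s}\big(\xi_{j-1}(x)-\xi_j(x)\big)_+\ge\nu\big(a_{s-1}(x)-a_s(x)\big)_+ .
\]

For (P3), the phase has at most $\lceil\nu/b\rceil\le q^2$ decoy batches. Each batch has a single sign $\sigma$ and a vector $v$ that no other agent uses. Set
\[
\zeta=a'\sum_{j\text{ in phase }s}u_j+\frac a{\sqrt q}\sum_{\text{batches}}\sigma v .
\]
Then $\nm\zeta^2\le2qa^2$. At a point $x$ as in (P3), the first true link of the phase equals $a-a'$ and the other true links vanish. An agent without a decoy has zero slack term, so its bracket is at most $a-a'$. An agent with a decoy has exactly one in this phase. Its links sum to at most $a$, and its slack term subtracts $a$, so its bracket is zero.
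\end{proof}

In the following proofs, the objectives are built from functions $\varphi_i$ using constants fixed in advance. One extended oracle call to $\varphi_i$ then answers one oracle call to $F_i$. We modify the given $(T,B)$-protocol so that all agents fall silent once more than $B$ broadcasts have occurred. This changes nothing on the problem class, and it ensures at most $B+n\le2B$ broadcasts on every input. Lemma~\ref{l:hard} therefore applies, with
\begin{equation}\label{qP}
qP\le70\Lambda .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:comp}(i)]
Put $\beta=R/\sqrt{140\Lambda}$ and $\alpha=\beta/\sqrt{210\Lambda}$. Apply Lemma~\ref{l:hard} separately to the two families
\[
f_i=0,\quad g_i(x)=M\alpha\,\varphi_i(x/\beta),\qquad\text{and}\qquad f_i(x)=\frac L2\dist\big(x,\beta Z(\varphi_i)\big)^2,\quad g_i=0 .
\]
By (P1) and \eqref{qP}, $\varphi_i$ is $\sqrt{210\Lambda}$-Lipschitz. Hence $\alpha\varphi_i(\cdot/\beta)$ is $1$-Lipschitz. By (P3) with $a=a'=1$ in every phase, the $\varphi_i$ have a common zero of norm at most $\sqrt{2qP}\le\sqrt{140\Lambda}$. Both families thus belong to $\mathcal F(L,M,R)$ and have optimal value $0$.

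Summing (P2) over $s$ and using (P4), every output $\hat x$ satisfies
\[
\frac1n\sum_i\alpha\varphi_i(\hat x/\beta)\ge\frac\alpha{16}\ge\frac R{3000\Lambda}.
\]
The error for the first family is at least $MR/(3000\Lambda)$. For the second, we have $\dist(\hat x,\beta Z(\varphi_i))\ge\alpha\varphi_i(\hat x/\beta)$, and Jensen's inequality gives an error of at least $\frac L2\big(R/(3000\Lambda)\big)^2$. Choose the family with the larger bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:poll}]
In case (a), run the construction with $q=b=1$ and no time limit on the stages. An agent that fires is scheduled to speak, so rule (a) applies to it first. There are thus no decoys, and no free active agent is denied a link. Properties (P1)--(P4) hold with $q=1$ and $P\le34pT$. The preceding proof then applies with $pT$ in place of $\Lambda$.

In case (b), divide the agents into eight equal groups and give the members of each group the same objective. The protocol becomes a $(T,8pT)$-protocol for eight agents. Its value of $\Lambda$ is at most $\sqrt8\,pT$, and Theorem~\ref{t:comp}(i) applies.
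\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sc}(i)]
The rescaling $f_i\mapsto\beta^2f_i(\cdot/\beta)$ preserves $L$ and $\mu$, so we may assume $\varepsilon_0=L/4$. Take $C_0$ large enough that $\sqrt\kappa\ge192^2q$. Apply Lemma~\ref{l:hard} with
\[
f_i(x)=\frac L4\dist(x,Z(\varphi_i))^2+\frac\mu2\nm x^2 .
\]
These functions are $L$-smooth and $\mu$-strongly convex. By (P1),
\[
\dist(x,Z(\varphi_i))^2=\sum_s\dist(x,Z(\varphi_{i,s}))^2 .
\]
Together with $\varphi_i(0)\le1$, this gives $\Delta(0)\le F(0)\le L/4$. It also gives
\[
F(x)=\sum_{s=1}^P\Phi_s(x)+\frac\mu2\Big\lVert x-\sum_s\Pi_sx\Big\rVert^2,\qquad
\Phi_s(x)=\frac L{4n}\sum_i\dist(x,Z(\varphi_{i,s}))^2+\frac\mu2\nm{\Pi_sx}^2 .
\]
Each $\Phi_s$ depends only on $a_{s-1}(x)$ and $\Pi_sx$. By (P1), (P2) and Jensen's inequality,
\begin{equation}\label{drop}
\Phi_s(x)\ge\frac L{3072\,q}\big(a_{s-1}(x)-a_s(x)\big)_+^2 .
\end{equation}

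We show that $a_s(x^*)$ decays slowly. Suppose that $a=a_r(x^*)>0$ for some $r<P$, and put $k_1=\lceil\sqrt\kappa/q\rceil$. Using (P3), replace the components of $x^*$ in $\mathcal U_{r+1},\dots,\mathcal U_P$ so that $a_{r+k}=a(1-k/k_1)_+$. This leaves $\Phi_1,\dots,\Phi_r$ unchanged. At most $k_1$ later terms are nonzero, and each is at most $La^2/(4qk_1^2)+\mu qa^2$. The minimality of $x^*$ therefore implies
\[
\sum_{s>r}\Phi_s(x^*)\le a^2\Big(\frac L{4qk_1}+\mu qk_1\Big)\le3\sqrt{L\mu}\,a^2 .
\]
By \eqref{drop} and Cauchy--Schwarz, for $r+k\le P$,
\[
a-a_{r+k}(x^*)\le96\,a\sqrt{kq/\sqrt\kappa}.
\]
The right side is at most $a/2$ when $k\le k_0:=\lfloor\sqrt\kappa/(192^2q)\rfloor$, and $k_0\ge1$. Starting from $a_0=1$, induction gives $a_P(x^*)\ge2^{-\lceil P/k_0\rceil}$.

Finally, (P4) and strong convexity give
\[
\Delta(\hat x_i)\ge\frac\mu2a_P(x^*)^2\ge\frac{\varepsilon_0}{2\kappa}\,4^{-P/k_0}.
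\]
By \eqref{qP}, $P/k_0\le140\cdot192^2\Lambda/\sqrt\kappa$, which proves the theorem.
\end{proof}

\end{document}
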